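# Age of Information in Reservation Multi-Access Networks with Non-Uniform Mini-Slot Selection: An Exponential Gain Below Full Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Frame Slotted ALOHA with Reservation and Data slots (FSA-RD), a contending user picks one of $V$ mini-slots uniformly at random. This paper asks what the uniform choice costs in average Age of Information (AAoI). We let all users share an arbitrary fixed selection distribution and study the excess of the AAoI over the mean time between a user's updates. The frame size $M$ and the per-frame load $a<M-1$ are fixed, and the number of users $N$ is large. With uniform selection and the best reservation probability, the excess is $\Theta(1+N/(V\ln 2V))$. With the best distribution, it decays as $Ne^{-(1+o(1))V/\kappa}$ until it reaches a constant. Hence the threshold for bounded excess drops from order $N/\ln N$ mini-slots to $\kappa\ln N$. We characterize $\kappa$ by a deterministic covering problem, prove that $\kappa\ge a$, and show that $\kappa-a$ is exponentially small in $M$ when $a/M$ is fixed. With only two mini-slots, the gain over uniform selection is already unbounded as the load tends to zero. All results concern the exact steady state and use no decoupling approximation.

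## I. Introduction

Age of Information (AoI) is the time since the generation of the newest status update held by a receiver [1]. When many sporadic sources share a channel, their AoI depends on how contention is resolved. It has been studied for slotted ALOHA [2], age-threshold access [3], and threshold access with mini-slots [4]. If each of $N$ users generates an update with probability $\rho$ per slot, no policy has average AoI (AAoI) below $1/\rho$ [5]. Stabilized slotted ALOHA attains $(1+o(1))/\rho$ at total loads below $1/e$ [5], and framed variants with delayed feedback are treated in [6]. These stabilized schemes estimate the backlog from collision feedback.

Wang and Chen [7] analyzed the AAoI of Frame Slotted ALOHA with Reservation and Data slots (FSA-RD), which needs no backlog estimate. A user holding an update contends with a fixed probability and picks one of $V$ mini-slots uniformly. They optimize the reservation probability and the frame size, and leave other reservation rules for future work. Uniform selection is adopted because it makes it less likely that users pick the same mini-slot.

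That reasoning concerns a single frame. Over many frames, unsuccessful users return, and ALOHA with a fixed attempt probability can become trapped in a congested state [8]. Under uniform selection all mini-slots become congested at the same backlog. The reservation probability must then be small enough for a congested network, which delays every update in an uncongested one. This raises the question addressed here: *how should users choose among the mini-slots, and how many mini-slots are needed to make the cost of contention independent of the network size?*

Geometric access probabilities are a known way to handle an unknown number of contenders. They underlie Decay [9] and Sift [10], and we take this idea from those works. Logarithmic lower bounds are also known when an adversary chooses the contenders; see, e.g., [11]. In FSA-RD, however, the protocol generates its own number of contenders, and it may perform poorly at backlogs that it almost never visits. A sharp answer therefore requires the steady state. To our knowledge, the optimal dependence of the steady-state AAoI on $V$ has not been determined before.

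### A. Contributions

We fix the frame size $M$ and the mean number $a<M-1$ of users that generate an update in a frame, and take $N$ large. All users apply the same fixed selection distribution. We call the AAoI minus $1/\rho$ the *excess AAoI*.

First, we find the optimal decay rate in $V$. There is a constant $\kappa=\kappa(a,M)$ such that, for any $0<d_-<\kappa<d_+$, the minimum excess AAoI lies between constant multiples of $1+Ne^{-V/d_-}$ and $1+Ne^{-V/d_+}$ (Theorem 1). The lower bound covers every selection distribution. The constant $\kappa$ is defined by a covering problem on the real line. We do not obtain it in closed form, but we prove $\kappa\ge a$ and give an explicit upper bound that approaches $a$ exponentially fast in $M$ at fixed $a/M$ (Lemma 5).

Second, we determine the cost of uniform selection. Its optimized excess AAoI is $\Theta(1+N/(V\ln 2V))$ (Theorem 2). For any fixed $V\ge2$, its large-network excess exceeds the optimum by a factor that diverges as $a\to0$ (Theorem 3).

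In particular, for any per-slot load below one and a suitable fixed $M$, FSA-RD with $O(\ln N)$ mini-slots achieves AAoI $1/\rho+O(1)$. It needs no backlog estimation, backoff counters or collision detection.

## II. System Model

### A. System Description

We use the model of [7]. A frame has $M\ge2$ slots: a reservation slot with $V$ mini-slots, followed by $K=M-1$ data slots. At the start of each slot, each user independently generates an update with probability $\rho$. An update becomes eligible in the next frame and replaces any older one. A user with an undelivered eligible update is *active*.

The only change is the selection rule. In each frame, each active user independently sends a reservation in mini-slot $v$ with probability $q_v$, and is silent with probability $1-\gamma$, where $\gamma=\sum_v q_v\le1$. A mini-slot chosen by exactly one user is a *singleton*. The users in the first $K$ singletons are *served*: they deliver their updates in that frame. The scheme of [7] is the case $q_v=\gamma/V$.

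We fix $a\in(0,K)$ and choose $\rho$ so that
$$p:=1-(1-\rho)^M=a/N .$$
Thus $\rho\le p\le M\rho$, and the per-slot load $N\rho$ tends to $a/M$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on $a$, $M$ and other fixed parameters, but not on $N$, $V$ or $\mathbf q$. The same applies to the threshold implicit in "$N$ large".

Let $X(k)$ be the number of active users at the start of frame $k$, called the *backlog*. Given $X(k)=n$, let $D_n$ be the number served. Then
$$X(k+1)=n-D_n+A_n,\qquad A_n\mid D_n\sim\mathrm{Bin}(N-n+D_n,\,p).\tag{1}$$
By symmetry, each active user is served with probability $s(n)=\mathbb E[D_n]/n$. Any singleton implies $D_n\ge1$, so
$$\max_v q_v(1-q_v)^{n-1}\le s(n)\le\min\{\gamma,\,K/n\}.\tag{2}$$

If no $q_v$ lies in $(0,1)$, the AAoI is infinite for $N\ge2$, and we exclude this case. Otherwise $s(n)>0$ for all $n\ge1$, and the set of active users is an ergodic finite Markov chain. We work in steady state throughout.

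**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ M,\ V$ | Number of users, frame size, number of mini-slots |
| $K,\ a$ | Data slots per frame, load per frame |
| $\mathbf q,\ \gamma$ | Selection vector and its sum |
| $X,\ D_n$ | Steady-state backlog, number served at backlog $n$ |
| $\mathcal E^*,\ \mathcal E^{\rm u}$ | Minimum excess AAoI over all vectors, and over uniform vectors |

### B. The Evolution of AoI

Tag one user. At the start of frame $k$, let $w(k)$ be the age of its newest update generated before that frame. This variable is geometric on $\{1,2,\dots\}$ with mean $1/\rho$. Write the user's AoI at that time as $w(k)+z(k)$. Here $z(k)\ge0$ is the age gain of [5], and
$$z(k+1)=z(k)\,\mathbf 1\{\text{not served in frame }k\}+\xi(k),\tag{3}$$
where $\xi(k)=w(k)+M-w(k+1)$. If the user generates no update in frame $k$, then $\xi(k)=0$. Otherwise $w(k)\le\xi(k)<w(k)+M$.

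In slot $j\in\{0,\dots,M-1\}$ of frame $k$, the AoI is $w(k)+j+z(k)$ before a delivery and $w(k)+j$ after it. No delivery precedes slot $0$. Hence the AAoI $\bar\Delta(\mathbf q)$ and its excess $\mathcal E(\mathbf q)=\bar\Delta(\mathbf q)-1/\rho$ satisfy
$$\frac{M-1}{2}+\frac{\mathbb E[z]}{M}\le\mathcal E(\mathbf q)\le\frac{M-1}{2}+\mathbb E[z].\tag{4}$$
Let $\mathcal E^*(N,V)$ be the infimum of $\mathcal E(\mathbf q)$ over all selection vectors, and $\mathcal E^{\rm u}(N,V)$ the infimum over uniform ones.

## III. Analysis of AAoI for General Mini-Slot Selection

We first bound the AAoI in terms of the backlog. We then locate the steady-state backlog, and finally optimize $\mathbf q$.

### A. Evaluation of $\mathbb E[z]$

A user's successive attempts are dependent, because the backlog changes slowly. The following bounds allow for this dependence.

**Lemma 1.** *Let $m\ge1$.*

*(a) $\mathcal E(\mathbf q)\ge1/(128M\gamma)$.*

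*(b) If $\Pr\{X\ge m\}\ge1/2$, then $\mathcal E(\mathbf q)\ge m/(512MK)$.*

*(c) Suppose $s(n)\ge c_0/\max\{n,m\}$ for $1\le n\le N$, and $\Pr\{X>L\}\le C_0(m/L)^{10}$ for $L\ge m$. Then $\mathcal E(\mathbf q)\le Cm$, where $C$ depends only on $a,M,c_0,C_0$.*

*Proof.* See Appendix A.

### B. Evaluation of the Steady-State Backlog

We use an exponential test function, as in the large-deviation and drift analyses of [12], [13]. Let $D$ be a random variable on $\{0,\dots,K\}$ with positive mean, and let $A\sim\mathrm{Poi}(a)$ be independent of it. Define
$$g(t,j)=\int_0^j e^{tx}\,dx,\qquad G_D(t)=\mathbb E[g(t,A-D)].$$
The function $G_D$ increases strictly from $-\infty$ to $\infty$. Let $\theta(D)$ be its zero. Informally, $\theta(D)$ is the local decay rate of the backlog distribution when the service per frame is $D$.

Since $G_D(0)=a-\mathbb E[D]$, the sign of $\theta(D)$ is that of $\mathbb E[D]-a$. Increasing $D$ cannot decrease $\theta(D)$. Its largest value, attained at $D\equiv K$, is denoted by $\bar\theta>0$.

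**Lemma 2.** *Fix $B>0$. For jointly distributed $D,D'$ with $|\theta(D)|,|\theta(D')|\le B$,*
$$|\theta(D')-\theta(D)|\le C\Pr\{D\ne D'\}.$$
*If also $D'\ge D$, then $\theta(D')-\theta(D)\ge c\Pr\{D\ne D'\}$.*

*Proof.* See Appendix B.

Fix $B\ge\bar\theta+1$ and $\varepsilon\in(0,1]$. Let $\tau:\mathbb R\to[-B,B]$ be measurable, and put $\Psi(x)=\int_0^x\tau$. Given $\delta,R>0$, we compare $D_n$ with a variable $D$ that is coupled to it and has $|\theta(D)|\le B$. We call state $n$

- *fast* if, for some such $D$, $\Pr\{D_n<D\}\le\delta$ and $\tau\le\theta(D)-\varepsilon$ on $[n-R,n+R]$;
- *slow* if, for some such $D$, $\Pr\{D_n>D\}\le\delta$ and $\tau\ge\theta(D)+\varepsilon$ on $[n-R,n+R]$.

**Lemma 3.** *There are $\delta\in(0,1/2)$ and $R$, depending only on $a,M,B,\varepsilon$, such that the following hold for $N$ large and all $\mathbf q,\tau$.*

*(a) Let $m\ge1$. If all states in $[m,N]$ are fast and $\Psi(x)\ge\varepsilon x$ for $x\ge0$, then*
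$$\Pr\{X>L\}\le C\exp\Big(\max_{[0,m]}\Psi-\varepsilon L\Big),\qquad L\ge m.$$
*In particular, $\Pr\{X>L\}\le C(m/L)^{10}$.*

*(b) Let $R\le x_1\le x_2/2$ and $x_2\le\delta N$. If $\tau=B$ on $(-\infty,2x_1]$, all states in $[x_1,x_2]$ are slow, and $\Psi(x_2)\le-\varepsilon x_2$, then $\Pr\{X\le x_1\}\le Ce^{-\varepsilon x_2}$.*

*Proof.* See Appendix B.

### C. Optimization of the Selection Vector

Represent $\mathbf q$ by the multiset $U_{\mathbf q}=\{-\ln q_v:q_v>0\}$. At backlog $e^y$, a mini-slot at position $u$ is a singleton with probability close to $F(y-u)$, where
$$F(x)=\exp(x-e^x).$$
This function is unimodal with its peak at $0$, and
$$F\le e^{-1},\qquad F(x)\le e^{-|x|},\qquad|F'(x)|\le2e^{-|x|},\qquad\int_{\mathbb R}F=1.\tag{5}$$

For a multiset $U$, let $S_U(y)$ be the sum of independent Bernoulli variables with means $F(y-u)$, $u\in U$. Put $D_U(y)=\min\{K,S_U(y)\}$. A *pattern* is a nonempty periodic multiset of reals with finitely many points per period. Its *density* is its number of points per unit length. For a pattern $U$, define
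$$\theta_U(y)=\theta(D_U(y)),\qquad\Phi_U(y)=\int_{-\infty}^y\theta_U(x)\,e^{x-y}\,dx.$$
Equivalently,
$$\int_0^x\theta_U(\ln x')\,dx'=x\,\Phi_U(\ln x).\tag{6}$$
Call $U$ *confining* if $\Phi_U\ge0$ everywhere, and define
$$\kappa=\kappa(a,M)=\inf\{\text{density of }U:\ U\text{ is a confining pattern}\}.\tag{7}$$
Confinement permits ranges in which the backlog drifts upward. It requires only that they be outweighed by downward drift at smaller backlogs.

We write $\uplus$ for the union of multisets, counting multiplicities.

**Lemma 4.** *(a) For $n\ge1$, $D_n$ and $D_{U_{\mathbf q}}(\ln n)$ can be coupled to differ with probability at most*
$$\sum_{v:\,q_v\le n^{-1/2}}q_v+2ne^{1-\sqrt n}.$$

*(b) Let $U$ be a pattern with gaps at most $h$. Then $|\theta_U|$ is bounded in terms of $a,M,h$. Also, $\theta_U$ is Lipschitz, with a constant that depends additionally on the largest number of points in a unit interval.*

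*(c) If moreover the period of $U$ is commensurate with $h$, then*
$$\Phi_{U\uplus h\mathbb Z}\ge(1-\beta)\Phi_U+\beta\bar\theta$$
*for some $\beta\in(0,1)$ depending only on $a,M,h$.*

*Proof.* See Appendix C.

To bound $\kappa$, let $\mu$ be the unique solution of $\mathbb E[\min\{K,\mathrm{Poi}(\mu)\}]=a$, and set
$$\bar\kappa=\begin{cases}\mu+e^{-1},&\mu<1,\\ \mu\big(1+14\sqrt\mu\,e^{-\pi^2\mu}\big),&\mu\ge1.\end{cases}$$

**Lemma 5.** *We have $a\le\kappa\le\bar\kappa$. For each $d>\bar\kappa$, the lattice $d^{-1}\mathbb Z$ satisfies $\theta_{d^{-1}\mathbb Z}>0$ everywhere. If $a=\lambda M$ with $\lambda\in(0,1)$ fixed, then $\bar\kappa-a$ is exponentially small as $M\to\infty$.*

*Proof.* See Appendix D.

We can now state the main result.

**Theorem 1.** *Fix $M\ge2$, $a\in(0,M-1)$ and $0<d_-<\kappa<d_+$. For $N$ large and all $V\ge1$,*
$$c\big(1+Ne^{-V/d_-}\big)\le\mathcal E^*(N,V)\le C\big(1+Ne^{-V/d_+}\big).$$
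*If $d_+>\bar\kappa$, the upper bound is achieved by a vector whose nonzero entries form a geometric progression with ratio $e^{-1/d_+}$.*

*Proof.* See Appendices E and F.

Letting $d_\pm$ approach $\kappa$ gives the threshold.

**Corollary 1.** *Fix $M$ and $a\in(0,M-1)$, and let $V/\ln N\to x$. If $x<\kappa$, then $\mathcal E^*=N^{1-x/\kappa+o(1)}$. If $x>\kappa$, then $\mathcal E^*=O(1)$.*

*Remark.* The vector constructed in Appendix E has entries ranging from order $1/m$ down to order $1/N$, where $m$ is the target excess. The mini-slots with large entries carry the ordinary traffic. The others are nearly always empty, but they keep serving users when the backlog grows and the first ones become congested.

## IV. FSA-RD with Uniform Mini-Slot Selection

We now compare the optimum with the rule of [7], with its reservation probability optimized.

**Theorem 2.** *Fix $M\ge2$ and $a\in(0,M-1)$. For $N$ large and all $V\ge1$,*
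$$c\Big(1+\frac{N}{V\ln2V}\Big)\le\mathcal E^{\rm u}(N,V)\le C\Big(1+\frac{N}{V\ln2V}\Big).$$

*Proof.* See Appendix G.

Thus uniform selection has bounded excess if and only if $V=\Omega(N/\ln N)$. When $V\sim x\ln N$ with $x>\kappa$, its excess is of order $N/(\ln N\ln\ln N)$, while the optimum is bounded. The next result shows that a large gain does not require many mini-slots.

**Theorem 3.** *Fix $M\ge2$ and $V\ge2$. There are $c,C>0$, depending only on $M$ and $V$, such that for all $0<a\le1/12$,*
$$\limsup_{N\to\infty}\frac{\mathcal E^*(N,V)}{N}\le Ca,\qquad\liminf_{N\to\infty}\frac{\mathcal E^{\rm u}(N,V)}{N}\ge\frac{c}{\ln(1/a)}.$$

*Proof.* See Appendix H.

*Remark.* Theorem 1 relies on repeated attempts. In the variant FSA-RD-One of [7], an update is discarded after one frame. The mean number served is then at most $\mathbb E[\min\{K,\mathrm{Bin}(N,p)\}]\le a-c$ for $N$ large. A user's deliveries are independent across frames, with some probability $\nu\le(a-c)/N$, so its AAoI is at least $M(1/\nu-2)$. Since $1/\rho\le MN/a$, the excess of FSA-RD-One is $\Omega(N)$ for every $V$ and every $\mathbf q$.

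## V. Numerical Results

Table II evaluates the bounds of Lemma 5, with upper bounds rounded up. These are values of the formulas, not simulation results. We have not estimated the multiplicative constants in Theorems 1 and 2.

**Table II. Bounds on the threshold constant $\kappa$**

| $M$ | $a$ | Limiting per-slot load | Lower bound | Upper bound |
|---|---|---|---|---|
| 2 | 0.8 | 0.40 | 0.8 | 1.61 |
| 3 | 1 | 0.33 | 1 | 1.15 |
| 5 | 1 | 0.20 | 1 | 1.006 |
| 5 | 2 | 0.40 | 2 | 2.09 |
| 9 | 3 | 0.33 | 3 | 3.006 |

For example, at $M=5$ and $a=1$, each additional mini-slot asymptotically divides the optimal excess by about $e$. A geometric vector attains the optimal exponent to within $0.6\%$.

## VI. Conclusions

For large FSA-RD networks with a fixed frame size and a fixed load below the number of data slots, uniform mini-slot selection is far from optimal. The best common fixed distribution makes the excess AAoI decay exponentially in $V$, at rate $1/\kappa$. The threshold for bounded excess is then $\kappa\ln N$ mini-slots instead of order $N/\ln N$. It remains open whether lattices attain the infimum in (7). Our lower bounds do not cover rules that depend on user identities, time or feedback history.

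## Appendix A. Proof of Lemma 1

Let $\Pr^0$ and $\mathbb E^0$ denote conditioning on the event that the tagged user generates an update in frame $0$. This event has probability $p$ and is independent of $(w(0),X(0))$. Let $T$ be the first frame $k\ge1$ in which the user is served. Iterating (3) and using stationarity gives
$$\mathbb E[z]=\sum_{k\ge1}\mathbb E[\xi(0)\mathbf 1\{T\ge k\}]=p\,\mathbb E^0[\xi(0)T].\tag{8}$$

We have $\Pr^0\{\xi(0)\ge1/(8\rho)\}\ge7/8$. By (4), (8) and $p\ge\rho$,
$${\Pr}^0\{T>t\}\ge\tfrac14\quad\Longrightarrow\quad\mathcal E(\mathbf q)\ge\frac{t}{64M}.\tag{9}$$

For (a), (2) gives $\Pr^0\{T\le t\}\le\gamma t$. Take $t=1/(2\gamma)$ in (9).

For (b), take $t=m/(8K)$. If $X(0)\ge m$, then $X(k)\ge m/2$ for $0\le k\le t$. By (2), $\Pr^0\{T\le t,\,X(0)\ge m\}\le2Kt/m=1/4$. Hence (9) applies.

For (c), the Cauchy–Schwarz inequality in (8) gives
$$\mathbb E[z]\le p\big(\sqrt2/\rho+M\big)\big(\mathbb E^0[T^2]\big)^{1/2}\le3M\big(\mathbb E^0[T^2]\big)^{1/2}.\tag{10}$$
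Let $A'\sim\mathrm{Bin}(N,p)$ count the users generating updates in frame $0$. By symmetry and Cauchy–Schwarz, for $L\ge m$,
$${\Pr}^0\{X(k)>L\}=\frac{\mathbb E[A'\mathbf 1\{X(k)>L\}]}{a}\le C(m/L)^5.$$
For an integer $t\ge m$, take $L=\sqrt{mt}$. By Markov's inequality, the probability that more than half of frames $1,\dots,t$ have backlog above $L$ is at most $C(m/L)^5$. In every frame with backlog at most $L$, a waiting user is served with conditional probability at least $c_0/L$. Therefore
$${\Pr}^0\{T>t\}\le C(m/t)^{5/2}+\exp\big(-\tfrac{c_0}{2}\sqrt{t/m}\big).$$
Summing against $2t+1$ gives $\mathbb E^0[T^2]\le Cm^2$. Now use (10) and (4). ∎

## Appendix B. Proofs of Lemmas 2 and 3

*Lemma 2.* For $|t|\le B$ and an integer $j\ne0$,
$$\partial_tg(t,j)=\int_0^jxe^{tx}\,dx\ge e^{-B}/2.$$
Also $\Pr\{A\ne D\}\ge1-\max_j\Pr\{A=j\}>0$, and $A$ has all exponential moments. Hence, uniformly in $D$,
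$$c\le G_D'(t)\le C\qquad(|t|\le B).\tag{11}$$
Take $A$ independent of $(D,D')$. Then
$$G_D(t)-G_{D'}(t)=\mathbb E\int_{A-D'}^{A-D}e^{tx}\,dx.$$
This has absolute value at most $C\Pr\{D\ne D'\}$. If $D'\ge D$, restricting to $A=0$ shows that it is at least $e^{-a-BK}\Pr\{D\ne D'\}$. Set $t=\theta(D')$ and apply (11). ∎

*Lemma 3.* Define
$$\phi(x)=\int_0^xe^{\Psi(x')}\,dx',\qquad\psi_n(j)=e^{-\Psi(n)}\big(\phi(n+j)-\phi(n)\big).$$
By (1), the drift of $\phi$ at $n$ is $e^{\Psi(n)}b_n$, where $b_n=\mathbb E[\psi_n(A_n-D_n)]$. Stationarity gives
$$\mathbb E\big[e^{\Psi(X)}b_X\big]=0.\tag{12}$$
The function $\psi_n$ is increasing and satisfies $|\psi_n(j)|\le|j|e^{B|j|}$. Hence $|b_n|\le C$.

If $\tau\le t$ on $[n-R,n+R]$, then $\psi_n(j)\le g(t,j)$ for $|j|\le R$. Indeed, $\Psi(n+x)-\Psi(n)$ is at most $tx$ for $0\le x\le R$ and at least $tx$ for $-R\le x\le0$. If $\tau\ge t$ on that interval, the reverse inequality holds.

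Take $N$ independent Bernoulli($p$) variables, independent of $(D_n,D)$. Let $A_n$ be the sum of the first $N-n+D_n$, and $A^+$ the sum of all. We use the bound [14]
$$d_{\rm TV}\big(\mathrm{Bin}(n,\sigma),\mathrm{Poi}(n\sigma)\big)\le\sigma.\tag{13}$$
It lets us couple $A^+$ with $A\sim\mathrm{Poi}(a)$, independently of $(D_n,D)$, so that $\Pr\{A\ne A^+\}\le p$. Let $R\ge K$.

Suppose $n$ is fast, and put $t=\theta(D)-\varepsilon$. On the event $\{D_n\ge D,\ A^+=A\le R\}$,
$$\psi_n(A_n-D_n)\le\psi_n(A-D)\le g(t,A-D).$$
The first and last variables have uniformly bounded second moments. Apply Cauchy–Schwarz on the complementary event, and (11) with $B+1$ in place of $B$. This gives
$$b_n\le-c\varepsilon+C\big(\delta+p+\Pr\{A>R\}\big)^{1/2}.$$

Suppose instead that $n\le\delta N$ is slow. Use $t=\theta(D)+\varepsilon$ and the event $\{D_n\le D,\ A_n=A^+=A\le R\}$. Since $\Pr\{A_n\ne A^+\}\le np\le a\delta$,
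$$b_n\ge c\varepsilon-C\big((1+a)\delta+p+\Pr\{A>R\}\big)^{1/2}.$$
Choose $\delta$ small and $R$ large. For $N$ large, we then have $b_n\le-c$ at fast states and $b_n\ge c$ at slow states $n\le\delta N$.

For (a), (12) gives
$$\mathbb E\big[e^{\varepsilon X}\mathbf 1\{X\ge m\}\big]\le C\exp\Big(\max_{[0,m]}\Psi\Big),$$
and the first bound follows from Markov's inequality. As $\max_{[0,m]}\Psi\le Bm$, that bound is at most $Ce^{-\varepsilon L/2}\le C(m/L)^{10}$ when $L\ge2Bm/\varepsilon$. For smaller $L$, the polynomial bound holds after increasing $C$.

For (b), redefine $\tau$ to be zero on $(x_2,\infty)$. States in $[x_1,x_2-R]$ remain slow. States $n\le x_1$ are slow with $D\equiv K$, and have $\Psi(n)\ge0$. For $n>x_2-R$, we have $\Psi(n)\le BR-\varepsilon x_2$. Hence (12) gives $c\Pr\{X\le x_1\}\le Ce^{-\varepsilon x_2}$. ∎

## Appendix C. Proof of Lemma 4

(a) The variable $S_{U_{\mathbf q}}(\ln n)$ counts the singletons among independent $\mathrm{Poi}(nq_v)$ occupancies. In either model, a mini-slot with $q_v>n^{-1/2}$ is a singleton with probability at most $nq_ve^{1-\sqrt n}$. Summing over these mini-slots and both models gives the second term.

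Let $\sigma$ be the sum of the remaining $q_v$. The total occupancy of those mini-slots is $\mathrm{Bin}(n,\sigma)$ in one model and $\mathrm{Poi}(n\sigma)$ in the other. Given the total, the occupancies have the same multinomial law. Now apply (13).

(b) Some point of $U$ lies in $[y,y+h]$, so $D_U(y)$ dominates a Bernoulli variable of mean $F(-h)$. This bounds $\theta_U$ from below, and $\theta_U\le\bar\theta$. Coupling the summands individually and using Lemma 2 gives
$$|\theta_U(y)-\theta_U(y')|\le C\sum_{u\in U}|F(y-u)-F(y'-u)|.$$
The Lipschitz bound follows from (5).

(c) Adding $h\mathbb Z$ increases $D_U(y)$ with probability at least $F(-h)\Pr\{D_U(y)<K\}$. Both parts of Lemma 2 then give
$$\theta_{U\uplus h\mathbb Z}(y)-\theta_U(y)\ge c\Pr\{D_U(y)<K\}\ge\beta\big(\bar\theta-\theta_U(y)\big).$$
Integrating against the probability kernel in the definition of $\Phi$ proves the claim. ∎

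## Appendix D. Proof of Lemma 5

*Upper bound.* Let $U=d^{-1}\mathbb Z$ and $\nu(y)=\sum_{u\in U}F(y-u)$. Unimodality and (5) give $\nu\ge d-e^{-1}$.

The Fourier transform of $F$ is $\Gamma(1-it)$, and $|\Gamma(1-it)|^2=\pi t/\sinh\pi t$. For $d\ge1$, Poisson summation therefore gives
$$\frac{\nu(y)}{d}\ge1-2\sum_{k\ge1}\Big(\frac{2\pi^2kd}{\sinh(2\pi^2kd)}\Big)^{1/2}\ge1-13\sqrt d\,e^{-\pi^2d}.$$
Since $\sqrt d\,e^{-\pi^2d}$ decreases on $[1,\infty)$, we obtain $\nu>\mu$ whenever $d>\bar\kappa$.

Replacing a Bernoulli summand by a Poisson variable of the same mean cannot increase the expectation of a concave function of the sum. Hence
$$\mathbb E[D_U(y)]\ge\mathbb E[\min\{K,\mathrm{Poi}(\nu(y))\}]>a.$$
Thus $\theta_U>0$, and $\kappa\le\bar\kappa$.

For $a=\lambda M$, a Chernoff bound shows that $\mathbb E[(\mathrm{Poi}(a+1)-K)^+]$ is exponentially small in $M$. So $\mu\le a+1$ for large $M$, and $\mu-a=\mathbb E[(\mathrm{Poi}(\mu)-K)^+]$ is exponentially small. The same then holds for $\bar\kappa-a$.

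*Lower bound.* Let $U$ be confining, with period $\ell$ and density $d$. At a point $y$, write
$$f_u=F(y-u),\qquad\nu=\sum_uf_u,\qquad\bar f=\frac1\nu\sum_uf_u^2,\qquad\omega=1-\frac{\bar f}{2}.$$
Then $\bar f\le e^{-1}$ and $\omega>0.8$. We first prove that
$$\nu/a\ge1+\omega\,\theta_U.\tag{14}$$

Put $t=\theta_U(y)$. If $t=0$, then $\nu\ge\mathbb E[D_U(y)]=a$. Suppose $t\ne0$, and let $\sigma=1-e^{-t}$. Since $S_U\ge D_U$, we have $\mathbb E[g(t,A-S_U(y))]\le0$. This is equivalent to
$$\frac1t\Big[a(e^t-1)+\sum_u\ln(1-f_u\sigma)\Big]\le0.$$
Multiplying by $t/\sigma>0$ gives
$$ae^t\le\sum_uf_uH(f_u\sigma),\qquad H(x)=-\frac{\ln(1-x)}{x}.\tag{15}$$

If $t<-1$, then $H(f_u\sigma)\le1$. So $\nu/a\ge e^t\ge1+0.8t\ge1+\omega t$.

For $t\ge-1$, we claim that $H(f\sigma)\le1+ft/2$ whenever $0<f\le e^{-1}$. If $t>0$, then
$$H(f\sigma)-1=\sum_{k\ge1}\frac{f^k\sigma^k}{k+1}\le\frac f2\sum_{k\ge1}\frac{\sigma^k}{k}=\frac{ft}{2}.$$
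If $-1\le t<0$, put $r=-\sigma\in(0,e-1]$. Then $2f+f^2r<1$, so $1+fr\le\sqrt{1+r}$. We use the inequalities $\ln(1+x)/x\le1-x/(2+2x)$ and $\ln(1+r)\le r/\sqrt{1+r}$, valid for positive arguments. They give
$$H(f\sigma)\le1-\frac{fr}{2(1+fr)}\le1-\frac f2\ln(1+r)=1+\frac{ft}{2}.$$
This proves the claim. By (15), $ae^t\le\nu(1+\bar ft/2)\le\nu e^{\bar ft/2}$. Hence $\nu/a\ge e^{\omega t}\ge1+\omega t$, which completes (14).

Next, put $x_u=e^{y-u}$, so that $f_u'=f_u(1-x_u)$. Termwise differentiation is justified by (5), and gives
$$\omega'=\frac1\nu\sum_uf_u^2(x_u-1)+\frac{\bar f}{2\nu}\sum_uf_u(1-x_u)\le\frac{4}{e^2}+\frac{1}{2e}<0.8<\omega.$$
Here we used $f_u(x_u-1)\le x_u^2e^{-x_u}\le4/e^2$. Finally, $\theta_U=\Phi_U+\Phi_U'$. Integrate (14) over one period and integrate by parts:
$$\frac{d\ell}{a}\ge\ell+\int_0^\ell(\omega-\omega')\Phi_U\,dy\ge\ell.$$
Thus $d\ge a$. ∎

## Appendix E. Proof of the Upper Bound in Theorem 1

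Choose a confining pattern $U$ with density below $d_+$. Let $W=U\uplus h\mathbb Z$, where $h$ is a multiple of the period large enough that $W$ also has density below $d_+$. By Lemma 4(c), $\Phi_W\ge3\varepsilon$ for some $\varepsilon\in(0,1]$.

If $d_+>\bar\kappa$, take instead $h=1/d_+$ and $W=h\mathbb Z$. Then $\Phi_W\ge3\varepsilon$ for some $\varepsilon\in(0,1]$ by Lemma 5, continuity and periodicity. In both cases $W$ has gaps at most $h$.

Set $\tau(x)=\theta_W(\ln x)-2\varepsilon$ for $x>0$, and $\tau(x)=0$ otherwise. By (6), $\Psi(x)\ge\varepsilon x$ for $x\ge0$. Choose $B\ge\bar\theta+1$ bounding $|\tau|$ and $|\theta_W|$, and take $\delta,R$ from Lemma 3.

Fix a large constant $b\ge h$, and then a large constant $m_0$. For $m\in[m_0,N]$, use one mini-slot with probability $e^{-u}$ for each
$$u\in W\cap[\ln m-b,\ \ln N+b],$$
and give all other mini-slots probability zero. The probabilities sum to at most $Ce^b/m\le1$. The number of mini-slots used is at most $d_+\ln(N/m)+V_0$, for a constant $V_0$.

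Let $n\in[m,N]$. By Lemma 4(a) and (5), $D_n$ can be coupled with $D_W(\ln n)$ to differ with probability at most
$$Ce^{-b}+Cn^{-1/2}+2ne^{1-\sqrt n}\le\delta,$$
where $C$ does not depend on $b$ or $m_0$. By Lemma 4(b) and the choice of $m_0$, $\tau\le\theta_W(\ln n)-\varepsilon$ on $[n-R,n+R]$. Thus $n$ is fast, and Lemma 3(a) gives the tail bound required by Lemma 1(c).

For $1\le n\le N$, put $x=\max\{n,m\}$. Some $q_v$ lies in $[e^{-h}/x,\,1/x]$, so (2) gives $s(n)\ge e^{-h-1}/x$. Lemma 1(c) now yields $\mathcal E(\mathbf q)\le Cm$.

For $V\ge V_0$, take $m=\max\{m_0,Ne^{-(V-V_0)/d_+}\}$. For $V<V_0$, use a single mini-slot with probability $1/N$. Lemma 1(c) with $m=N$ then gives $\mathcal E(\mathbf q)\le CN$, which suffices. ∎

## Appendix F. Proof of the Lower Bound in Theorem 1

By (4), $\mathcal E\ge1/2$, so we may assume $V\le d_-\ln N$. We find a window in which $U_{\mathbf q}$ is sparse and extend it to a pattern that cannot be confining. Lemma 3(b) then shows that the backlog is rarely below that window.

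*Step 1: Constants.* Choose $d_-<d_1<d_2<\kappa$ and $h$ with $d_2+3/h<\kappa$. By Lemma 4(b), there is $B\ge\bar\theta+1$ such that $|\theta_W|\le B-1$ for every pattern $W$ containing $h\mathbb Z$. Take $\beta$ from Lemma 4(c), put $\varepsilon=\min\{1,\beta\bar\theta\}/4$, and take $\delta,R$ from Lemma 3.

By Lemma 5, fix a lattice $\Lambda$ with $\theta_\Lambda>0$. Finally, let $\ell$ be a large multiple of $h$. Every requirement on $\ell$ below depends only on the constants already chosen.

*Step 2: A sparse window.* For $I=[y_0,y_0+\ell)$ and any $u$,
$$\int_{\mathbb R}e^{-\mathrm{dist}(u,I)}\,dy_0=\ell+2.$$
Average over $y_0$ in the interval of length $V/d_1$ that ends at $\ln(\delta N)-\ell$. Some $y_0$ in this interval satisfies
$$\sum_{u\in U_{\mathbf q}}e^{-\mathrm{dist}(u,I)}\le d_1(\ell+2)\le d_2\ell.\tag{16}$$
For this $y_0$, we have $e^{y_0+\ell}\le\delta N$ and
$$e^{y_0}\ge cNe^{-V/d_1}\ge cN^{1-d_-/d_1}.\tag{17}$$

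*Step 3: A failure of confinement inside the window.* Define
$$P=(U_{\mathbf q}\cap I)\uplus\big(\Lambda\cap[y_0-4\sqrt\ell,\,y_0+4\sqrt\ell]\big),\qquad W=h\mathbb Z\uplus\biguplus_{j\in\mathbb Z}(P+j\ell).$$
By (16), the density of $W\uplus h\mathbb Z$ is at most $d_2+2/h+O(\ell^{-1/2})<\kappa$. This pattern is therefore not confining. By Lemma 4(c) and periodicity, some $y_2\in I$ satisfies
$$\Phi_W(y_2)\le-\beta\bar\theta\le-4\varepsilon.\tag{18}$$

The inserted points of $\Lambda$ keep $y_2$ away from the ends of $I$. Indeed, for $|y-y_0|\le3\sqrt\ell$, (5) gives a coupling with
$$\Pr\{D_W(y)<D_\Lambda(y)\}\le Ce^{-\sqrt\ell}.$$
Apply Lemma 2 to $D_W(y)$ and $\max\{D_W(y),D_\Lambda(y)\}$. The latter has positive $\theta$, so $\theta_W(y)\ge-Ce^{-\sqrt\ell}$. Since $\theta_W\ge-B$ everywhere,
$$\Phi_W(y)\ge-(C+B)e^{-\sqrt\ell}>-4\varepsilon\qquad\text{for }|y-y_0|\le2\sqrt\ell.$$
Here $C$ does not depend on $\ell$. By periodicity,
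$$y_0+2\sqrt\ell\le y_2\le y_0+\ell-2\sqrt\ell.$$

*Step 4: The backlog is large.* Put $x_2=e^{y_2}$ and $x_1=e^{y_2-\sqrt\ell}$. For $N$ large, (17) gives $R\le x_1\le x_2/2$. Also $x_2\le\delta N$.

Let $n\in[x_1,x_2]$. Every $u\notin I$ satisfies $|\ln n-u|\ge\sqrt\ell+\mathrm{dist}(u,I)$, and $W$ contains $U_{\mathbf q}\cap I$. By (5), (16) and Lemma 4(a), there is a coupling with
$$\Pr\{D_n>D_W(\ln n)\}\le d_2\ell e^{-\sqrt\ell}+Vn^{-1/2}+2ne^{1-\sqrt n}.$$
The first term is at most $\delta/2$ by the choice of $\ell$. The other two tend to zero uniformly as $N\to\infty$, by (17) and $V\le d_-\ln N$.

Set $\tau(x)=B$ for $x\le2x_1$, and $\tau(x)=\theta_W(\ln x)+2\varepsilon$ otherwise. Then $|\tau|\le B$, and $\tau(x)\ge\theta_W(\ln x)+2\varepsilon$ for all $x>0$. The pattern $W$ has at most $\kappa\ell$ points per period, so the Lipschitz constant of $\theta_W$ is bounded independently of $N$, $V$ and $\mathbf q$. Hence every state in $[x_1,x_2]$ is slow for $N$ large. By (6) and (18),
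$$\Psi(x_2)\le x_2\big(\Phi_W(y_2)+2\varepsilon\big)+4Bx_1\le\big(-2\varepsilon+4Be^{-\sqrt\ell}\big)x_2\le-\varepsilon x_2.$$
Lemma 3(b) gives $\Pr\{X\ge x_1\}\ge1/2$ for $N$ large. By Lemma 1(b) and (17),
$$\mathcal E(\mathbf q)\ge cx_1\ge cNe^{-V/d_1}\ge cNe^{-V/d_-}.\qquad∎$$

## Appendix G. Proof of Theorem 2

Write $q=\gamma/V$ for the common entry of the vector.

*Lower bound.* Put $\alpha=\frac12\Pr\{\mathrm{Poi}(a/4)\ge M\}$ and $r=2K/\alpha$. At any state $n\le3N/4$, at least $N/4$ users are inactive. For $N$ large, the backlog therefore increases with probability at least $\alpha$.

If $Nq\le6\ln(Vr^{2K+1})$, then Lemma 1(a) gives
$$\mathcal E\ge\frac{N}{768MV\ln(Vr^{2K+1})}.\tag{19}$$
Otherwise, for $n>N/3$,
$$\Pr\{D_n>0\}\le Vnq\,e^{1-nq}\le2Ve^{-nq/2}\le\frac{\alpha}{Kr^{2K}}.$$
Consider an increasing test function with increments
$$\phi(n+1)-\phi(n)=J_n:=r^{\min\{n,\,N-2n\}}.$$
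For $n\le N/3$, a downward move loses at most $KJ_n/r$, so the drift is at least $\alpha J_n/2\ge\alpha/2$. For $n>N/3$, a downward move loses at most $Kr^{2K}J_n$, so the expected loss is at most $\alpha J_n$. The drift is thus nonnegative on $(N/3,3N/4]$, and at least $-\alpha r^{-N/2}$ above $3N/4$.

The mean drift is zero, so $\Pr\{X\le N/3\}\le2r^{-N/2}\le1/2$. Lemma 1(b) gives
$$\mathcal E\ge\frac{N}{1536MK}.\tag{20}$$
One of (19) and (20) holds for every $q$. Together with (4), this proves the lower bound.

*Upper bound.* Apply Lemma 3 with $\tau\equiv\varepsilon=\min\{1,\bar\theta/2\}$ and $B=\bar\theta+1$. Taking $D\equiv K$, state $n$ is fast whenever $\Pr\{D_n<K\}\le\delta$.

Fix a large constant $b$, and then a large constant $V_0\ge\max\{3,b\}$. For $V<V_0$, take $q=1/N$ and use Lemma 1(c) with $m=N$. For $V\ge V_0$, take
$$q=\min\Big\{\frac1V,\frac{\ln V}{2N}\Big\},\qquad m=\frac{b}{Vq}.$$
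Let $S$ be the number of singletons at backlog $n$, and let $\nu=\mathbb E[S]$. Since $q\le1/3$,
$$\nu=Vnq(1-q)^{n-1}\ge Vnq\,e^{-3nq/2}.$$
Also,
$$\mathbb E[S(S-1)]=V(V-1)n(n-1)q^2(1-2q)^{n-2}\le\frac{\nu^2}{(1-q)^2}.$$

For $n\in[m,N]$, we have $b/V\le nq\le\frac12\ln V$. Unimodality of $xe^{-3x/2}$ gives
$$\nu\ge\min\big\{be^{-3/2},\ \tfrac12V^{1/4}\ln V\big\}.$$
Moreover, $\mathrm{Var}(S)/\nu^2\le1/\nu+(1-1/V)^{-2}-1$. For $b$ and $V_0$ large, Chebyshev's inequality gives $\Pr\{S<K\}\le\delta$. These states are therefore fast and have $s(n)\ge1/(2n)$.

For $1\le n<m$, we have $e^{-3/2}bn/m\le\nu\le b$. The second moment method gives
$$ns(n)\ge\Pr\{S\ge1\}\ge\frac{\nu}{1+3\nu}\ge\frac{cn}{m}.$$
Lemmas 3(a) and 1(c) now give $\mathcal E\le Cm\le C\big(1+N/(V\ln2V)\big)$. ∎

## Appendix H. Proof of Theorem 3

In Appendix G, $\alpha\ge(a/4)^Me^{-a/4}/(2\,M!)$. For $a\le1/12$, this gives $\ln r\le C\ln(1/a)$, with $C$ depending only on $M$. The lower bound follows from (19) and (20).

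For the upper bound, fix $a$ and take
$$m=2eaN,\qquad\mathbf q=(1/m,\ 1/N,\ 0,\dots,0).$$
For $n\in[m,N]$, the second mini-slot is a singleton with probability at least $n/(eN)\ge2a$. Hence $D_n$ dominates $D\sim\mathrm{Bernoulli}(2a)$, and $\theta(D)>0$. Lemma 3(a) with $\tau\equiv\varepsilon=\min\{1,\theta(D)/2\}$ shows that $\Pr\{X>2m\}$ is exponentially small in $N$.

For $N$ large, (2) gives $s(n)\ge1/(16m)$ for $n\le2m$, and $s(n)\ge1/(eN)$ for all $n$. In the notation of Appendix A,
$${\Pr}^0\{T>t\}\le\min\Big\{\Big(1-\frac1{16m}\Big)^t+\frac tp\Pr\{X>2m\},\ \Big(1-\frac1{eN}\Big)^t\Big\}.$$
Use the first bound for $t\le N^2$ and the second for $t>N^2$. This gives $\mathbb E^0[T^2]\le2(16m)^2+o(1)$. By (4) and (10),
$$\limsup_{N\to\infty}\frac{\mathcal E(\mathbf q)}{N}\le96\sqrt2\,eMa.\qquad∎$$
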